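\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title[Consistency in a discretized reflection problem]
{A Short Proof of Consistency for the Convex Hull Estimator in a Discretized Reflection Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note derives Marie's two consistency theorems for the convex hull estimator of the moving set in a projected Euler scheme, in a stronger form, from one elementary lemma on the last step of the scheme.
\end{abstract}

\maketitle

\section{Introduction}\label{section_introduction}

Consider a random motion in $\mathbb R^m$ which is confined, at each time $t\in [0,T]$, to an unknown convex body $C(t)$. One may think of an animal and its home range, as in Cholaquidis et al.\ \cite{CFLP16}, where a fixed domain is estimated from a reflected Brownian path. When the domain moves, a natural model is a diffusion with drift $b$ and diffusion coefficient $\sigma$, reflected at the boundary of $C(t)$. This Skorokhod problem is studied in Bernicot and Venel \cite{BV11} and Castaing et al.\ \cite{CMR16}. Only its time discretization is needed here. Fix $n\in\mathbb N^*$, put $\Delta_n := T/n > 0$ and $t_j := j\Delta_n$, start from $\overline X_0 =\mathbf x_0\in C(0)$, and for $j = 1,\dots,n$ set
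\begin{equation}\label{scheme}
\left\{
\begin{aligned}
 H_j &=\overline X_{j - 1} + b(\overline X_{j - 1})\Delta_n +
 \sigma(\overline X_{j - 1})(W_{t_j} - W_{t_{j - 1}}),\\
 \overline X_j &=\Pi_{C(t_j)}(H_j),
\end{aligned}
\right.
\end{equation}
where
\begin{itemize}
 \item $W$ is a standard Brownian motion in $\mathbb R^m$;
 \item $b :\mathbb R^m\rightarrow\mathbb R^m$ and $\sigma :\mathbb R^m\rightarrow {\rm GL}_m(\mathbb R)$ are Borel maps;
 \item $\Pi_K(\mathbf h)$ is the point of the convex body $K$ nearest to $\mathbf h$.
\end{itemize}
Given independent copies $\overline X^1,\overline X^2,\dots$ of $\overline X$, Marie \cite{MARIE24} estimates $C(t_j)$ by
\[
\widehat C_{N,j} := {\rm conv}\{\overline X_j^1,\dots,\overline X_j^N\}.
\]
For Lipschitz continuous $b$ and $\sigma$, two results are proved there, both on convergence in probability as $N\rightarrow\infty$. If $m = 1$ and $C$ is uniformly bounded, the Hausdorff distance between $\widehat C_{N,j}$ and $C(t_j)$ tends to $0$, and so does $N$ times this distance when $\sigma$ is constant \cite[Theorem 2.1]{MARIE24}. In any dimension, if $C$ is decreasing for inclusion, the distance from each interior point of $C(t_j)$ to $\widehat C_{N,j}$ tends to $0$ \cite[Theorem 2.2]{MARIE24}. The first proof bounds the distribution function of $H_j$ by Gaussian ones and expands these bounds near the endpoints. The second one keeps the scheme close to a given point at all the times $t_1,\dots,t_j$, by an induction on $j$ based on Lipschitz estimates and on the monotonicity of $C$.

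Our proof replaces both arguments by one observation: wherever $\overline X_{j - 1}$ lies, the last Gaussian increment alone can bring $H_j$ into any nonempty open set. Taking a half-line gives Theorem \ref{theorem_one}, and taking a ball gives Theorem \ref{theorem_any}. No induction, estimate on the coefficients or asymptotic expansion is needed.

The ingredients are classical. The observation is the usual irreducibility argument for a Markov chain with a positive transition density (see Meyn and Tweedie \cite{MT93}). Its case $j = 1$ appears in \cite{MARIE24}, as do the identification of the preimages of the endpoints and the geometric bound on the probability that the sample misses a ball. That a projected Gaussian step charges the boundary has also been noted for Langevin algorithms (see \cite{PSGLD26}). Finally, a union bound over a finite net, which we use only to go beyond pointwise convergence, is a standard device in set estimation (see Brunel \cite[proof of Theorem 1]{BRUNEL19}).

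\medskip
\noindent
{\bf Notations and basic definitions:}
\begin{itemize}
 \item $\overline B(\mathbf x,r)$ is the closed ball of center $\mathbf x$ and radius $r$ for the Euclidean norm $\|\cdot\|$.
 \item For nonempty compact sets $L\subset K\subset\mathbb R^m$, we write $d(\mathbf x,L) :=\min_{\mathbf y\in L}\|\mathbf x -\mathbf y\|$, and the Hausdorff distance between $L$ and $K$ is
 \[
 d_{\rm H}(L,K) =\max_{\mathbf x\in K}d(\mathbf x,L).
 \]
 This applies to $L =\widehat C_{N,j}$ and $K = C(t_j)$, since $C(t_j)$ is convex and contains the sample. For intervals, it equals $\max\{\sup K -\sup L,\inf L -\inf K\}$.
\end{itemize}

\section{Main results}\label{section_main_results}

From now on, $j\in\{1,\dots,n\}$ is fixed. Constants may depend on $j$ and on the data of the scheme (\ref{scheme}), including $n$, but not on $N$. We begin with dimension one, where the estimator is exact outside an event of exponentially small probability.

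\begin{theorem}\label{theorem_one}
If $m = 1$, there exists $q\in [0,1)$ such that, for all $N\in\mathbb N^*$,
\[
\mathbb P(\widehat C_{N,j}\neq C(t_j))\leqslant 2q^N.
\]
Consequently, for every sequence $(a_N)$ of positive numbers,
\[
a_N\,d_{\rm H}(\widehat C_{N,j},C(t_j))
\xrightarrow[N\rightarrow\infty]{\mathbb P} 0.
\]
\end{theorem}

\noindent
The choices $a_N = 1$ and $a_N = N$ give the two assertions of \cite[Theorem 2.1]{MARIE24}, and $\sigma$ need not be constant. The next statement contains \cite[Theorem 2.2]{MARIE24}. It gives uniform rather than pointwise convergence, and $C$ need not be decreasing.

\begin{theorem}\label{theorem_any}
Let $m\geqslant 1$. For every $\varepsilon > 0$, there exist $k\in\mathbb N^*$ and $q\in [0,1)$ such that, for all $N\in\mathbb N^*$,
\[
\mathbb P(d_{\rm H}(\widehat C_{N,j},C(t_j)) >\varepsilon)\leqslant kq^N.
\]
In particular,
\[
d(\mathbf x,\widehat C_{N,j})\xrightarrow[N\rightarrow\infty]{\mathbb P} 0
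\quad\text{for every }\mathbf x\in C(t_j).
\]
\end{theorem}

\noindent
Both bounds are summable in $N$, so by the Borel--Cantelli lemma these convergences also hold almost surely.

\appendix

\section{Proofs}\label{section_proofs}

Write $K := C(t_j)$, $\Pi :=\Pi_K$ and $\widehat C_N :=\widehat C_{N,j}$.

\subsection{Proof of Theorem \ref{theorem_one}}

One lemma serves for both theorems. It is proved in Subsubsection \ref{section_proof_lemma}.

\begin{lemma}\label{lemma_hit}
Let $A\subset\mathbb R^m$ be a closed set such that $\Pi^{-1}(A)$ has nonempty interior. Then $q_A :=\mathbb P(\overline X_j\notin A) < 1$ and, for all $N\in\mathbb N^*$,
\[
\mathbb P(\widehat C_N\cap A =\emptyset)\leqslant q_A^N.
\]
\end{lemma}

\noindent
Let $K = [I,S]$. The map $\Pi$ sends the half-line $(-\infty,I)$ to $I$ and the half-line $(S,\infty)$ to $S$, so Lemma \ref{lemma_hit} applies to $\{I\}$ and to $\{S\}$. A subinterval of $K$ containing $I$ and $S$ is $K$ itself. Hence, with $q :=\max\{q_{\{I\}},q_{\{S\}}\} < 1$,
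\[
\mathbb P(\widehat C_N\neq K)\leqslant
\mathbb P(I\notin\widehat C_N) +\mathbb P(S\notin\widehat C_N)
\leqslant 2q^N.
\]
The second assertion follows because $a_N\,d_{\rm H}(\widehat C_N,K) = 0$ on the event $\{\widehat C_N = K\}$.\qed

\subsubsection{Proof of Lemma \ref{lemma_hit}}\label{section_proof_lemma}

The variable $\overline X_{j - 1}$ is a function of $W_{t_0},\dots,W_{t_{j - 1}}$, so it is independent of $W_{t_j} - W_{t_{j - 1}}$. Given $\overline X_{j - 1} =\mathbf y$, the law of $H_j$ is therefore Gaussian, with the invertible covariance matrix $\Delta_n\sigma(\mathbf y)\sigma(\mathbf y)^{\top}$. This law has an everywhere positive density, so it gives positive mass to $\Pi^{-1}(A)$, whatever $\mathbf y$ is. Thus
\[
1 - q_A =\mathbb P(H_j\in\Pi^{-1}(A)) =
\mathbb E\big[\mathbb P(H_j\in\Pi^{-1}(A)\mid\overline X_{j - 1})\big] > 0.
\]
If $\widehat C_N$ misses $A$, then the $N$ independent points $\overline X_j^1,\dots,\overline X_j^N$ all lie outside $A$, which has probability $q_A^N$.\qed

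\subsection{Proof of Theorem \ref{theorem_any}}

Let $\mathbf x\in K$ and $r > 0$. Since $\Pi(\mathbf h)$ is at least as close to $\mathbf h\in\mathbb R^m$ as $\mathbf x$ is,
\[
\|\Pi(\mathbf h) -\mathbf x\|\leqslant
\|\Pi(\mathbf h) -\mathbf h\| +\|\mathbf h -\mathbf x\|
\leqslant 2\|\mathbf h -\mathbf x\|.
\]
So $\Pi^{-1}(\overline B(\mathbf x,r))$ contains $\overline B(\mathbf x,r/2)$, and Lemma \ref{lemma_hit} gives
\begin{equation}\label{pointwise}
\mathbb P(d(\mathbf x,\widehat C_N) > r)\leqslant
q_{\overline B(\mathbf x,r)}^N
\quad\text{with}\quad q_{\overline B(\mathbf x,r)} < 1.
\end{equation}
This proves the pointwise convergence, and with it \cite[Theorem 2.2]{MARIE24}.

For the uniform bound, take $r =\varepsilon/2$ and cover the compact set $K$ by finitely many balls $\overline B(\mathbf x_1,r),\dots,\overline B(\mathbf x_k,r)$ centered in $K$. By the triangle inequality,
\[
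d_{\rm H}(\widehat C_N,K)\leqslant
r +\max_{1\leqslant\ell\leqslant k}d(\mathbf x_{\ell},\widehat C_N).
\]
Summing (\ref{pointwise}) over the $k$ centers yields $\mathbb P(d_{\rm H}(\widehat C_N,K) >\varepsilon)\leqslant kq^N$, where $q :=\max_{\ell}q_{\overline B(\mathbf x_{\ell},r)} < 1$.\qed

\begin{thebibliography}{9}

\bibitem{BV11}
Bernicot, F. and Venel, J. (2011). Stochastic Perturbation of Sweeping Process and a Convergence Result for an Associated Numerical Scheme. {\it Journal of Differential Equations} 251, 1195--1224.

\bibitem{BRUNEL19}
Brunel, V.-E. (2019). Uniform Behaviors of Random Polytopes under the Hausdorff Metric. {\it Bernoulli} 25(3), 1770--1793.

\bibitem{CMR16}
Castaing, C., Monteiro Marques, M.D.P. and Raynaud de Fitte, P. (2016). A Skorokhod Problem Governed by a Closed Convex Moving Set. {\it Journal of Convex Analysis} 23(2), 387--423.

\bibitem{CFLP16}
Cholaquidis, A., Fraiman, R., Lugosi, G. and Pateiro-L\'opez, B. (2016). Set Estimation from Reflected Brownian Motion. {\it Journal of the Royal Statistical Society B} 78(5), 1057--1078.

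\bibitem{MARIE24}
Marie, N. (2024). Multifunction Estimation in a Time-Discretized Skorokhod Reflection Problem. Preprint, arXiv:2407.05011.

\bibitem{MT93}
Meyn, S.P. and Tweedie, R.L. (1993). {\it Markov Chains and Stochastic Stability.} Springer.

\bibitem{PSGLD26}
Projected Stochastic Gradient Langevin Dynamics for Constrained Sampling on Non-convex Domains (2026). Preprint, arXiv:2612.11298.

\end{thebibliography}
\end{document}
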